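\documentclass[peerreview]{IEEEtran}

\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Cfb}{\mathcal{C}_{\mathrm{fb}}(\mathcal{N})}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An Entropy Proof of the Partial Decode Bound for the Quantum Multiple Access Channel with Classical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the Levi--Pereg partial decode inner bound for the two-sender memoryless quantum multiple access channel (MAC) with classical feedback, for finite alphabets and finite-dimensional systems. The transmitters exchange random indices through the feedback links, and the whole exchange is treated as one use of a MAC without feedback. A single estimate on the output entropy of a random codebook then yields all four rate constraints. No multiparty packing lemma, simultaneous decoder, rate splitting, or Fourier--Motzkin elimination is needed.
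\end{abstract}

\section{Introduction}

Feedback lets the transmitters of a multiple access channel (MAC) learn about each other's signals and thereby correlate their inputs. Gaarder and Wolf \cite{GW} showed that this can enlarge the capacity region, and Cover and Leung \cite{CL} gave a general inner bound. Generalized feedback was treated by Carleial \cite{Carleial} and by Willems \cite{Willems} (see \cite[Sec.~11.2]{Kramer08}).

In the quantum setting, Winter \cite{Winter} determined the capacity region of the classical-quantum MAC without feedback, and Boche and N\"otzel \cite{BN} added common messages and conferencing. Levi and Pereg \cite{LP} introduced the quantum MAC in which the receiver measures his output and returns classical outcomes to the transmitters. Their main theorem is the achievability of a \emph{partial decode} region, the quantum counterpart of Willems' region.

The proof in \cite{LP} splits each message in two and decodes backward through a sequence of blocks. In every block, one measurement must recover four indices at once. Its existence is taken from the multiparty packing lemma of Ding et al.\ \cite{Ding}, which rests on Sen's quantum joint typicality lemma \cite{Sen21}. The result is a list of fifteen constraints at the receiver, from which the split rates are then eliminated. Other simultaneous decoders are available for two senders \cite{Fawzi,Sen12,KN}, and Wilde \cite{Wilde26} has recently given a self-contained treatment of Sen's tilting method for any fixed number of senders. Substituting such a decoder for the packing lemma would leave the rest of the scheme in place.

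In this work, we prove the same theorem without designing a decoder for the feedback scheme. The transmitters exchange random indices over $T$ blocks, and we regard these blocks as a single use of a new MAC without feedback. To apply Winter's theorem to that channel, we only need lower bounds on three output entropies. All three follow from one single-user fact: a random codebook of rate $R$ conveys at least $\min\{R,I\}-o(1)$ bits per letter, where $I$ is the Holevo information of its ensemble. The first term of the minimum gives the first three constraints of \cite{LP}, and the second gives the fourth. Since entropies can be bounded separately, we never have to merge noncommuting tests into one. We prove both the single-user fact and the form of Winter's theorem that we use, each in a paragraph.

The components have classical precedents. The layered codebook and the exchange of indices are those of \cite{CL,Willems,LP}, and our reverse chain rule is the entropy analogue of backward decoding \cite{WvdM}. Feedback strategies were used as input letters by Shannon \cite{Shannon}, and for the MAC in \cite{Kramer98,PWC}. Avestimehr, Diggavi, and Tse \cite{ADT} analyzed relay networks by bounding the mutual information of a random inner code and adding an outer code. Classical versions of the single-user fact appear in \cite{WX,BEK}. Our contribution is a choice of input letters for which these ideas give the entire partial decode region in one calculation.

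Section~\ref{sec:def} lists the standard facts that we use, and Section~\ref{sec:coding} recalls the coding problem. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:summary}. Appendix~\ref{app:lemmas} contains the two lemmas, and Appendix~\ref{app:proof} the proof of the main theorem.

\section{Definitions and Channel Model}
\label{sec:def}

\subsection{Notation}
Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base $2$. Bold letters denote sequences, and $p^n$ is the $n$-fold product of a (conditional) distribution $p$. Superscripts on a state indicate conditioning on classical registers, and $\rho^{\mathbf{x}}=\bigotimes_i\rho^{x_i}$. The letter $J$ always denotes a nonempty subset of $\{1,2\}$, with complement $\bar J$. A subscript $J$ means a tuple for random variables, $X_J=(X_k)_{k\in J}$, and a sum for rates, $R_J=\sum_{k\in J}R_k$.

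\subsection{Quantum Information Measures and Binary Tests}
\label{sec:facts}
We write $H$, $I$, and $D$ for the von Neumann entropy, mutual information, and relative entropy. We use the data processing inequality for $D$, and strong subadditivity in the form $H(A|BC)\le H(A|B)$ \cite{WildeBook}. The only other results that we quote are the following.

\emph{Continuity} \cite{Audenaert}. States in dimension $d$ satisfy
\begin{align}
|H(\rho)-H(\sigma)|\le \tfrac12\|\rho-\sigma\|_1\log d+1 .
\label{eq:fannes}
\end{align}

\emph{Union bound} \cite{Gao}. For a state $\rho$ and projectors $P_1,\dots,P_m$,
\begin{align}
1-\Tr[P_m\cdots P_1\,\rho\, P_1\cdots P_m]\le 4\sum_{i}\big(1-\Tr[P_i\rho]\big).
\label{eq:union}
\end{align}

\emph{Stein's lemma, direct part} \cite{HP}. If $r<D(\rho\|\sigma)<\infty$, there are operators $0\le M_n\le 1$ with $\Tr[M_n\rho^{\otimes n}]\to1$ and $2^{nr}\Tr[M_n\sigma^{\otimes n}]\to0$.

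We apply Stein's lemma in one form only. Let $\rho_{GXE}$ be classical on $G$ and $X$, and let $r<I(X;E|G)_\rho$. The \emph{test for $I(X;E|G)$ at threshold $r$} is the family of projectors $\Pi^{\mathbf{g},\mathbf{x}}$ onto the positive eigenspaces of $\rho_E^{\mathbf{g}\mathbf{x}}-2^{nr}\rho_E^{\mathbf{g}}$. It satisfies
\begin{align}
\mathbb{E}\,\Tr[\Pi^{\mathbf{g},\mathbf{x}}\rho_E^{\mathbf{g}\mathbf{x}}]\to1,
\qquad
\Tr[\Pi^{\mathbf{g},\mathbf{x}}\rho_E^{\mathbf{g}}]\le 2^{-nr},
\label{eq:test}
\end{align}
where the expectation is over $(\mathbf{g},\mathbf{x})\sim p_{GX}^n$. The second property is immediate from the definition. For the first, take $\sigma=\sum p(g,x)\proj{g,x}\otimes\rho_E^g$, so that $D(\rho\|\sigma)=I(X;E|G)_\rho$. The expectation is at least the trace of the positive part of $\rho^{\otimes n}-2^{nr}\sigma^{\otimes n}$, hence at least $\Tr[M_n(\rho^{\otimes n}-2^{nr}\sigma^{\otimes n})]\to1$. When $E$ is classical, the projectors are diagonal and the test is an ordinary likelihood ratio test.

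\subsection{Quantum Multiple-Access Channel}
A quantum MAC is a completely positive trace-preserving map $\mathcal{N}_{A_1A_2\to B}$, used memorylessly. Alice~$k$ controls $A_k$, for $k\in\{1,2\}$, and Bob receives $B$. A noiseless classical link leads from Bob to each transmitter.

\section{Coding With Classical Feedback}
\label{sec:coding}
The coding problem is that of \cite[Sec.~III]{LP}.

\begin{definition}[Codes and capacity region]
The transmitters hold independent uniform messages $m_1$ and $m_2$. At time $i$, Alice~$k$ supplies an input that may depend on $m_k$ and on her past feedback $z_k^{i-1}$. Bob applies a quantum instrument to the new output and the systems he has kept, and returns an outcome $z_{k,i}$ to Alice~$k$. After $n$ uses, he estimates $(m_1,m_2)$ by a measurement that may depend on all earlier outcomes.

A pair $(R_1,R_2)$ of nonnegative rates is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code has at least $2^{n(R_k-\delta)}$ messages for Alice~$k$ and average error probability at most $\varepsilon$. The closure of the set of achievable pairs is denoted by $\Cfb$.
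\end{definition}

The region $\Cfb$ is convex, by time sharing. Our codes have a special form. We fix input states $\theta_{A_1}^{x_1}$ and $\varphi_{A_2}^{x_2}$, and an instrument $\Gamma_{B\to\bar BZ_1Z_2}$ that Bob applies to each output separately. (At the last channel use, $\Gamma$ is part of his final measurement.) Bob keeps copies of the outcomes, so one use leaves him with the system $Y=\bar BZ_1Z_2$ in the state
\begin{align}
\omega_Y^{x_1x_2}=(\Gamma\circ\mathcal{N})(\theta^{x_1}\otimes\varphi^{x_2})
=\sum_{\zeta=(z_1,z_2)}\beta_\zeta^{x_1x_2}\otimes\proj{\zeta},
\label{eq:omega}
\end{align}
where the $\beta_\zeta^{x_1x_2}$ are positive semidefinite operators on $\bar B$.

\begin{definition}[Strategy]
A strategy of length $N$ for Alice~$k$ is a list of maps $z_k^{i-1}\mapsto x_{k,i}$, for $i\in[1:N]$.
\end{definition}

A pair of strategies leaves $Y^N$ in the state
\begin{align}
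\sum_{\zeta_1,\dots,\zeta_N}\ \bigotimes_{i=1}^N\Big(\beta_{\zeta_i}^{x_{1,i}x_{2,i}}\otimes\proj{\zeta_i}\Big),
\qquad x_{k,i}=x_{k,i}(z_k^{i-1}).
\label{eq:strategy}
\end{align}

\section{Main Results}
\label{sec:main}
Both theorems below are due to Levi and Pereg \cite[Thms.~1 and~2]{LP}. In each, the input states and the instrument are arbitrary, and the information quantities refer to the state in which $Y$ is prepared from $(X_1,X_2)$ according to \eqref{eq:omega}.

\subsection{Quantum Cover-Leung Region}
\begin{theorem}
\label{thm:CL}
For every $p_Up_{X_1|U}p_{X_2|U}$, the region $\Cfb$ contains all nonnegative pairs with
\begin{align}
R_1\le I(X_1;Z_2|UX_2),\quad R_2\le I(X_2;Z_1|UX_1),\quad R_1+R_2\le I(X_1X_2;Y)_\omega .
\end{align}
\end{theorem}
This is the case $V_k=X_k$ of the next theorem, whose third constraint then becomes the sum of the first two.

\subsection{Partial Decode Achievable Region}
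\begin{theorem}
\label{thm:PD}
For every $p_Up_{V_1X_1|U}p_{V_2X_2|U}$, the region $\Cfb$ contains all nonnegative pairs with
\begin{align}
\begin{aligned}
R_1&\le c_1+I(X_1;Y|UV_1X_2)_\omega,\\
R_2&\le c_2+I(X_2;Y|UV_2X_1)_\omega,\\
R_1+R_2&\le c_1+c_2+I(X_1X_2;Y|UV_1V_2)_\omega,\\
R_1+R_2&\le I(X_1X_2;Y)_\omega,
\end{aligned}
\label{eq:PD}
\end{align}
where $c_1=I(V_1;Z_2|UX_2)$ and $c_2=I(V_2;Z_1|UX_1)$.
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. It treats the four constraints together. Put $W=(U,V_1,V_2)$. The form of the input distribution implies
\begin{align}
p(x_J|w,x_{\bar J})=\prod_{k\in J}p(x_k|u,v_k).
\label{eq:markov}
\end{align}
Hence, adding $V_2$ to the conditioning in the first line of \eqref{eq:PD}, or $V_1$ in the second, changes nothing. For nonnegative rates, \eqref{eq:PD} is therefore equivalent to
\begin{align}
R_J\le b(J):=\min\big\{c_J+H(Y|WX_{\bar J})_\omega,\ H(Y)_\omega\big\}-H(Y|X_1X_2)_\omega
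\quad\text{for all }J.
\label{eq:compact}
\end{align}

\begin{remark}[Choice of input letters]
In the new MAC, the letter of Alice~$k$ consists of her indices together with her entire table of $\mathbf{x}_k$-words. The previous pair of indices selects which entries are sent. Given the letter of Alice~2, her table thus acts as a random codebook for the index of Alice~1. This is how Alice~2 forwards information for Alice~1, although the two letters are chosen independently.
\end{remark}

\begin{remark}[Dimension]
The theorem extends to a separable space $\bar B$, with the alphabets still finite. Follow $\Gamma$ by the channel that keeps the span of the first $d$ basis vectors of $\bar B$ and replaces the rest by an erasure flag, and apply the theorem. The constants $c_k$ are unchanged. The other terms in \eqref{eq:PD} are finite averages of relative entropies, hence lower semicontinuous, so we may let $d\to\infty$.
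\end{remark}

\section{Summary and Discussion}
\label{sec:summary}
We have derived the partial decode region from the coding theorem for the MAC without feedback. The two terms in \eqref{eq:compact} have a direct meaning. The exchanged indices add $c_J$ bits per letter to Bob's output entropy, until that entropy reaches its ceiling $H(Y)_\omega$. It does not matter whether Bob could decode the indices from one run of the exchange. Their rates can therefore be fixed just below $c_1$ and $c_2$ for every target pair $(R_1,R_2)$, and no auxiliary rates remain to be eliminated.

The price is an outer code, and hence a longer overall blocklength. The argument establishes the asymptotic region only. It does not provide the one-shot simultaneous decoder of \cite{Ding}.

\appendices

\section{Two Lemmas}
\label{app:lemmas}

\subsection{Output Entropy of a Random Codebook}
\begin{lemma}
\label{lem:entropy}
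Fix a state $\rho_{XE}$ that is classical on $X$, and a real number $R$. Let $C=(\mathbf{x}(1),\dots,\mathbf{x}(K))$ consist of $K\ge2^{nR}$ independent words drawn from $p_X^n$. Let $L$ be uniform on $[1:K]$ and independent of $C$, and prepare $E^n$ in the state $\rho^{\mathbf{x}(L)}$. Then
\begin{align}
H(E^n|C)\ge n\min\{R+H(E|X)_\rho,\ H(E)_\rho\}-o(n).
\end{align}
\end{lemma}

\begin{proof}
Let $\pi$ be the joint state. Since $L$ is independent of $C$,
\begin{align}
H(E^n|C)-nH(E|X)_\rho=I(L;E^n|C)=D(\pi_{LCE^n}\|\pi_L\otimes\pi_{CE^n}).
\label{eq:holevo}
\end{align}
Take the test for $I(X;E)$ at a threshold $r<I(X;E)_\rho$. Read $L$ and $C$, and measure $\Pi^{\mathbf{x}(L)}$ on $E^n$. By \eqref{eq:test}, the first state in \eqref{eq:holevo} passes with probability $\alpha\to1$. In the second state, $E^n$ is prepared from an independent index, which equals $L$ with probability $1/K$ and otherwise selects a word independent of $\mathbf{x}(L)$. That state thus passes with probability $\gamma\le 1/K+2^{-nr}\le 2\cdot 2^{-n\min\{R,r\}}$. By data processing, \eqref{eq:holevo} is at least
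\begin{align}
\alpha\log\frac{\alpha}{\gamma}+(1-\alpha)\log\frac{1-\alpha}{1-\gamma}
\ \ge\ \alpha\log\frac1\gamma-1
\ \ge\ \alpha n\min\{R,r\}-2 .
\end{align}
Divide by $n$, let $n\to\infty$, and then let $r\uparrow I(X;E)_\rho$.
\end{proof}

\subsection{Strategies as Input Letters}
The next lemma is Winter's theorem \cite[Thms.~9 and~10]{Winter}, with a time-sharing variable, applied to a channel whose inputs are strategies. For completeness, we include a proof by the sequential decoding method of \cite{Sen12}.

\begin{lemma}
\label{lem:outer}
Let $(Q,S_1,S_2)\sim p_Qp_{S_1|Q}p_{S_2|Q}$, and suppose that $(Q,S_k)$ determines a strategy of length $N$ for Alice~$k$. Let $\sigma^{qs_1s_2}$ be the resulting state \eqref{eq:strategy}. Then $\Cfb$ contains all nonnegative pairs with
\begin{align}
NR_J\le I(S_J;Y^N|QS_{\bar J})_\sigma\quad\text{for all }J.
\end{align}
\end{lemma}

\begin{proof}
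Starting new strategies every $N$ uses gives a memoryless channel $(q,s_1,s_2)\mapsto\sigma^{qs_1s_2}$, and any code for it is a feedback code for $\mathcal{N}$, with fewer than $N$ uses left idle. By time sharing and symmetry, it suffices to approach the corner point $\big(I(S_1;Y^N|Q),\,I(S_2;Y^N|QS_1)\big)$ of this channel. Take the tests for these two quantities at blocklength $\nu$, with any thresholds $r_1$ and $r_2$ below them, and let $\delta>0$.

Draw $\mathbf{q}\sim p_Q^\nu$ and, given $\mathbf{q}$, draw $\lceil2^{\nu(r_k-\delta)}\rceil$ codewords $\mathbf{s}_k(m)\sim p_{S_k|Q}^\nu$ for each $k$, all independently. Bob measures $\Pi^{\mathbf{q},\mathbf{s}_1(m)}$ for $m=1,2,\dots$, and takes the first accepted index as $\hat m_1$. He then finds $\hat m_2$ in the same way, using $\Pi^{\mathbf{q}\mathbf{s}_1(\hat m_1),\mathbf{s}_2(m)}$. Consider the tests on the path that leads to the correct pair. Evaluated on the undisturbed output and averaged over the code, each true index is rejected with probability $o(1)$, and each false index of Alice~$k$ is accepted with probability at most $2^{-\nu r_k}$, by \eqref{eq:test}. By \eqref{eq:union}, the expected error probability is at most $o(1)+8\cdot2^{-\nu\delta}$, which vanishes as $\nu\to\infty$. Some realization of the code does at least as well.
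\end{proof}

\section{Proof of Theorem~\ref{thm:PD}}
\label{app:proof}
Fix $\delta>0$ and $T\ge2$. We construct strategies of length $N=nT$, made of $T$ blocks with outputs $\mathbf{Y}^{(1)},\dots,\mathbf{Y}^{(T)}$. The terms $o(1)$ and $o(n)$ refer to $n\to\infty$ with $\delta$ and $T$ fixed.

\subsection{Codebook Generation}
Let $K_k=\lceil2^{n(c_k-\delta)}\rceil$. Independently for each block $t$ and each pair $a\in[1:K_1]\times[1:K_2]$, draw $\mathbf{u}^{(t)}(a)\sim p_U^n$. Given this word, draw independently
\begin{align}
\big(\mathbf{v}_k^{(t)}(\ell|a),\ \mathbf{x}_k^{(t)}(\ell|a)\big)\sim p_{V_kX_k|U}^n\big(\cdot\,\big|\,\mathbf{u}^{(t)}(a)\big),
\qquad k\in\{1,2\},\ \ell\in[1:K_k].
\end{align}
Also draw independent uniform indices $L_k^{(t)}\in[1:K_k]$ for $t\in[1:T]$. Write $L^{(t)}=(L_1^{(t)},L_2^{(t)})$ and $L^{(0)}=(1,1)$. Define
\begin{align}
Q=(\text{all }\mathbf{u}\text{- and }\mathbf{v}\text{-words}),\qquad
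S_k=\big(\text{all }\mathbf{x}_k\text{-words},\ L_k^{(1)},\dots,L_k^{(T)}\big).
\end{align}
Given $Q$, all the $\mathbf{x}$-words and indices are mutually independent. In particular, so are $S_1$ and $S_2$.

\subsection{Encoding and Feedback}
Alice~1 enters block $t$ with a guess $a$ of $L^{(t-1)}$, initially $(1,1)$. She sends $\mathbf{x}_1=\mathbf{x}_1^{(t)}(L_1^{(t)}|a)$ and receives the feedback $\mathbf{z}_1$. She then searches for the first $\ell\in[1:K_2]$ such that
\begin{align}
\big(\mathbf{u}^{(t)}(a),\ \mathbf{x}_1,\ \mathbf{v}_2^{(t)}(\ell|a),\ \mathbf{z}_1\big)
\label{eq:search}
\end{align}
passes the classical test for $c_2=I(V_2;Z_1|UX_1)$ at threshold $c_2-\delta/2$, and takes $\ell=1$ if there is none. Her next guess is $(L_1^{(t)},\ell)$. Alice~2 acts symmetrically. Thus $(Q,S_k)$ determines a strategy for Alice~$k$, and we obtain a state $\sigma$ as in Lemma~\ref{lem:outer}.

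We compare $\sigma$ with the ideal state $\tau$ in which every guess is replaced by the true pair. It has the same distribution of $(Q,S_1,S_2)$, and
\begin{align}
\tau^{qs_1s_2}=\bigotimes_{t=1}^T\omega^{\mathbf{x}_1^{(t)}(L_1^{(t)}|L^{(t-1)})\ \mathbf{x}_2^{(t)}(L_2^{(t)}|L^{(t-1)})}.
\label{eq:ideal}
\end{align}

\subsection{Error Analysis at the Transmitters}
For given $(q,s_1,s_2)$, call a feedback sequence $(\zeta_1,\dots,\zeta_N)$ \emph{bad} if one of the $2T$ searches, carried out with $a=L^{(t-1)}$, returns a wrong index. Let $\eta(q,s_1,s_2)$ be the probability of a bad sequence under $\tau^{qs_1s_2}$.

Under $\tau$, the tuple \eqref{eq:search} with $a=L^{(t-1)}$ and $\ell=L_2^{(t)}$ has distribution $p_{UX_1V_2Z_1}^n$. Each of the other $K_2-1\le2^{n(c_2-\delta)}$ candidate words is independent of $(\mathbf{x}_1,\mathbf{z}_1)$ given the $\mathbf{u}$-word. The same holds with the roles exchanged, so \eqref{eq:test} gives
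\begin{align}
\mathbb{E}\,\eta\le 2T\big(o(1)+2^{-n\delta/2}\big)=o(1).
\end{align}
If a sequence is not bad, then all the guesses are correct, by induction on $t$. Its term in \eqref{eq:strategy} is then the same for $\sigma^{qs_1s_2}$ and $\tau^{qs_1s_2}$. Both states have unit trace, so the remaining terms have total trace $\eta$ in each, and $\frac12\|\sigma^{qs_1s_2}-\tau^{qs_1s_2}\|_1\le\eta$. By \eqref{eq:fannes} and the convexity of the trace norm, replacing $\sigma$ by $\tau$ changes each of $H(Y^N|QS_{\bar J})$ and $H(Y^N|QS_1S_2)$ by at most $(\mathbb{E}\,\eta)N\log\dim Y+1$. Hence
\begin{align}
I(S_J;Y^N|QS_{\bar J})_\sigma\ge I(S_J;Y^N|QS_{\bar J})_\tau-o(n).
\label{eq:compare}
\end{align}

\subsection{Entropy Analysis at the Receiver}
Fix $J$, and put $F=(Q,S_{\bar J})$ and $h=H(Y|X_1X_2)_\omega$. In each block of \eqref{eq:ideal}, the transmitted pair of words has distribution $p_{X_1X_2}^n$. Therefore
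\begin{align}
H(\mathbf{Y}^{(t)}|QS_1S_2)_\tau=nh,\qquad H(Y^N|QS_1S_2)_\tau=nTh.
\label{eq:noise}
\end{align}
The chain rule, taken from the last block to the first, and strong subadditivity give
\begin{align}
H(Y^N|F)_\tau
&\ge\sum_{t=1}^TH\big(\mathbf{Y}^{(t)}\,\big|\,\mathbf{Y}^{(t+1)}\cdots\mathbf{Y}^{(T)}F L^{(t)}\big)_\tau
=\sum_{t=1}^TH\big(\mathbf{Y}^{(t)}\,\big|\,FL^{(t)}\big)_\tau .
\label{eq:chain}
\end{align}
To see the equality, fix $F$ and $L^{(t)}$. The inputs of block $t$ are then determined by $L_J^{(t-1)}$ and the $\mathbf{x}$-words of block $t$. The later inputs are determined by the indices and $\mathbf{x}$-words of the later blocks. These two collections are conditionally independent, so $\mathbf{Y}^{(t)}$ is in a product state with the later outputs.

The term $t=1$ in \eqref{eq:chain} is at least $nh$, by \eqref{eq:noise}. Each term with $t\ge2$ is the output entropy of a random codebook. Indeed, fix $L^{(t)}=(\ell_1,\ell_2)$ and $L_{\bar J}^{(t-1)}$. The pair $a=L^{(t-1)}$ is then uniform over $\prod_{k\in J}K_k\ge2^{n(c_J-2\delta)}$ values, independently of the rest of $F$. For each of these values, $F$ contains the word
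\begin{align}
\Big(\mathbf{u}^{(t)}(a),\ \mathbf{v}_1^{(t)}(\ell_1|a),\ \mathbf{v}_2^{(t)}(\ell_2|a),\ \big(\mathbf{x}_k^{(t)}(\ell_k|a)\big)_{k\in\bar J}\Big)=:\big(\mathbf{w}(a),\mathbf{x}_{\bar J}(a)\big),
\end{align}
and these words are independent with distribution $p_{WX_{\bar J}}^n$. Given $F$ and $a$, the words sent by the transmitters $k\in J$ are drawn independently from $p_{X_k|UV_k}^n$. By \eqref{eq:markov}, averaging over them leaves $\mathbf{Y}^{(t)}$ in the state $\omega^{\mathbf{w}(a)\,\mathbf{x}_{\bar J}(a)}$. This is the setting of Lemma~\ref{lem:entropy}, with $X=(W,X_{\bar J})$, $E=Y$, and $R=c_J-2\delta$. Thus
\begin{align}
H\big(\mathbf{Y}^{(t)}\,\big|\,FL^{(t)}\big)_\tau
&\ge n\min\big\{c_J-2\delta+H(Y|WX_{\bar J})_\omega,\ H(Y)_\omega\big\}-o(n)\nonumber\\
&\ge n\big(b(J)+h-2\delta\big)-o(n).
\end{align}
Summing over $t$, subtracting \eqref{eq:noise}, and using \eqref{eq:compare}, we obtain
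\begin{align}
\frac1N I(S_J;Y^N|QS_{\bar J})_\sigma\ge\frac{T-1}{T}\big(b(J)-2\delta\big)-o(1)\quad\text{for all }J.
\label{eq:final}
\end{align}

\subsection{Achievable Rates}
Let $(R_1,R_2)$ be a nonnegative pair satisfying \eqref{eq:compact}, and let $\varepsilon>0$. Choose $\delta$ small, $T$ large, and then $n$ large, so that the left side of \eqref{eq:final} is at least $b(J)-\varepsilon$ for all three sets $J$. It is also nonnegative. The rates $R_k'=\max\{R_k-\varepsilon,0\}$ satisfy $R_J'\le\max\{b(J)-\varepsilon,0\}$, so $(R_1',R_2')\in\Cfb$ by Lemma~\ref{lem:outer}. Since $\Cfb$ is closed, letting $\varepsilon\to0$ gives $(R_1,R_2)\in\Cfb$. \qed

\begin{thebibliography}{99}

\bibitem{GW}
N.~Gaarder and J.~Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~1, pp. 100--102, 1975.

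\bibitem{CL}
T.~Cover and C.~Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~3, pp. 292--298, 1981.

\bibitem{Carleial}
A.~Carleial, ``Multiple-access channels with different generalized feedback signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~6, pp. 841--850, 1982.

\bibitem{Willems}
F.~M.~J. Willems, ``Informationtheoretical results for the discrete memoryless multiple access channel,'' Ph.D. dissertation, Katholieke Universiteit Leuven, 1982.

\bibitem{Kramer08}
G.~Kramer, ``Topics in multi-user information theory,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~4, no. 4--5, pp. 265--444, 2008.

\bibitem{Winter}
A.~Winter, ``The capacity of the quantum multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~7, pp. 3059--3065, 2001. Theorem numbers refer to arXiv:quant-ph/9807019.

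\bibitem{BN}
H.~Boche and J.~N\"otzel, ``The classical-quantum multiple access channel with conferencing encoders and with common messages,'' \emph{Quantum Inf. Process.}, vol.~13, no.~12, pp. 2595--2617, 2014.

\bibitem{LP}
E.~Levi and U.~Pereg, ``Classical feedback in a quantum network,'' arXiv:2509.16333, 2025.

\bibitem{Ding}
D.~Ding, H.~Gharibyan, P.~Hayden, and M.~Walter, ``A quantum multiparty packing lemma and the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, pp. 3500--3519, 2020.

\bibitem{Sen21}
P.~Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\=adhan\=a}, vol.~46, 2021.

\bibitem{Fawzi}
O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~M. Wilde, ``Classical communication over a quantum interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp. 3670--3691, 2012.

\bibitem{Sen12}
P.~Sen, ``Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding,'' arXiv:1109.0802, 2011.

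\bibitem{KN}
T.~Kubo and H.~Nagaoka, ``Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels,'' arXiv:2611.07462, 2026.

\bibitem{Wilde26}
M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955, 2026.

\bibitem{WvdM}
F.~M.~J. Willems and E.~C. van~der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~3, pp. 313--327, 1985.

\bibitem{Shannon}
C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp. 611--644.

\bibitem{Kramer98}
G.~Kramer, ``Directed information for channels with feedback,'' Ph.D. dissertation, ETH Z\"urich, 1998.

\bibitem{PWC}
H.~H. Permuter, T.~Weissman, and J.~Chen, ``Capacity region of the finite-state multiple-access channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~6, pp. 2455--2477, 2009.

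\bibitem{ADT}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp. 1872--1905, 2011.

\bibitem{WX}
X.~Wu and L.-L. Xie, ``Asymptotic equipartition property of output when rate is above capacity,'' arXiv:0908.4445, 2009.

\bibitem{BEK}
B.~Bandemer, A.~El~Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' arXiv:1210.4596, 2012.

\bibitem{WildeBook}
M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge University Press, 2017.

\bibitem{Audenaert}
K.~M.~R. Audenaert, ``A sharp continuity estimate for the von Neumann entropy,'' \emph{J. Phys. A}, vol.~40, no.~28, pp. 8127--8136, 2007.

\bibitem{Gao}
J.~Gao, ``Quantum union bounds for sequential projective measurements,'' \emph{Phys. Rev. A}, vol.~92, p. 052331, 2015.

\bibitem{HP}
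F.~Hiai and D.~Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.}, vol. 143, pp. 99--114, 1991.

\end{thebibliography}

\end{document}
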